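\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dv}{\mathit{div}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{fact}{Fact}

\begin{document}
\pagestyle{plain}

\title{The streaming approximability of robust max-min diversification in Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Max-min diversification asks for $k$ points of an $n$-point set whose closest pair is as far apart as possible. In the robust version, the $z$ points with the largest nearest-neighbor distances may not be selected. Pietracaprina, Pucci and Zanon solve the robust version in one pass, with memory exponential in the doubling dimension. They assume that nearest-neighbor distances are at least $\alpha$ times the optimum for outliers, and at most $\beta$ times the optimum for inliers. We determine what can be achieved in Euclidean space of arbitrary dimension. Without outliers, we give a deterministic one-pass $(\sqrt2+\eps)$-approximation for every $k$ which stores $(k/\eps)^{O(1)}$ vectors. The constant $\sqrt2$ is optimal. It had been attained only for $k=2$, and the best ratio for larger $k$ was $2+\eps$. With outliers, we show that for all $k\ge4$ and $z\ge1$ the one-pass approximation threshold is exactly
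\[
\max\Big\{\sqrt2,\ \frac{1}{\sqrt{\alpha^2-\beta^2/2}-\beta/\sqrt2}\Big\}.
\]
Our algorithm comes within a factor $1+\eps$ of this value with $((k+z)/\eps)^{O(1)}$ vectors, regardless of $n$, of the dimension and of the aspect ratio. Any smaller ratio requires $\Omega(n)$ bits, even with randomization and in dimension $O(\log n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to summarize a dataset $X$ is to choose $k$ of its points so that no two are similar. \emph{Max-min} (or \emph{remote-edge}) \emph{diversification} formalizes this by maximizing the smallest distance among the chosen points. Since this objective rewards isolated noise, Amagata \cite{Amagata23} proposed a \emph{robust} version, which forbids the $z$ points lying farthest from their nearest neighbors. It is studied under a separation assumption: if $\ell_k^*$ is the optimum, then every outlier has nearest-neighbor distance at least $\alpha\ell_k^*$, and every inlier at most $\beta\ell_k^*$.

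Pietracaprina, Pucci and Zanon \cite{PPZ26} recently gave a one-pass algorithm for the robust problem. It maintains a fine net of the stream, which both contains a near-optimal solution and reveals which points are isolated. The net has $(k+z)\,O(1/\eps)^D$ points, where $D$ is the doubling dimension. For high-dimensional vectors $D$ can be of order $\log n$, and the net can then be the entire input.

In this regime, a small summary cannot hold a point close to each point that it discards. Two questions arise. How much diversity can such a summary preserve? And how much separation does it need in order to exclude the outliers? We answer both exactly for Euclidean space.

\subsection{Previous work}

In general metrics, the farthest-first heuristic \cite{Gonzalez85} is a $2$-approximation, and no polynomial-time algorithm does better unless $P=NP$ \cite{Ravi94}. Composable coresets with constant ratio were given in \cite{IMMM14}. In one pass, a greedy threshold algorithm of \cite{BELVZ19} has ratio $2+\eps$, as shown in \cite{WFM22}. Streaming $(1+\eps)$-coresets are known, also under fairness constraints, but their size is exponential in the (doubling) dimension \cite{CPPU17,AMMM22}.

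For $k=2$ the problem is to find the diameter. Agarwal and Sharathkumar \cite{AS15} gave a one-pass $(\sqrt2+\eps)$-approximation in $\R^d$ which stores $\mathrm{poly}(1/\eps)$ points, and proved that the constant $\sqrt2$ cannot be lowered with $\mathrm{poly}(d)$ space. Their space bound was improved in \cite{HMV25}. For $k\ge3$, we know of no earlier one-pass algorithm with ratio below $2$ which avoids memory exponential in the dimension, even with unlimited running time.

Outliers in the above sense were considered in \cite{Amagata23,PPZ26}. The coreset of \cite{Amagata23} is built offline, and \cite{PPZ26} shows that the procedure which scans it may fail to return $k$ points. The algorithm of \cite{PPZ26} computes a $(1+\eps)$-coreset and removes its outliers whenever $\alpha-\beta>\eps/(2+2\eps)$, within the memory recalled above. Neither paper proves a space lower bound.

\subsection{Our contribution}

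For $\alpha>1$ and $0<\beta<\alpha$, define
\[
\psi=\sqrt{\alpha^2-\beta^2/2}-\beta/\sqrt2,
\qquad
c^*=\max\{\sqrt2,\,1/\psi\}.
\]
For streams in $\R^d$, with $d$ arbitrary, we prove the following.
\begin{itemize}
\item Without outliers, a deterministic one-pass algorithm computes a $(\sqrt2+\eps)$-coreset while storing $(k/\eps)^{O(1)}$ vectors (Theorem~\ref{thm:plain}).
\item With $z$ outliers, a deterministic one-pass algorithm computes a $(1+\eps)c^*$-coreset made only of inliers, while storing $((k+z)/\eps)^{O(1)}$ vectors (Theorem~\ref{thm:main}).
\item Both ratios are optimal: going below $\sqrt2$ (for $k\ge2$), or below $c^*$ (for $k\ge4$ and $z\ge1$), takes $\Omega(n)$ bits. Moreover, any ratio below $2$ takes $\Omega(k^2)$ bits, already in dimension $O(\log k)$ (Theorem~\ref{thm:lower}).
\end{itemize}
In particular, for $k\ge4$, outliers cost nothing in accuracy precisely when $\alpha^2\ge\beta^2+\beta+1/2$.

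These results concern memory. The exponent $O(1)$ is an absolute constant, independent of $\eps$, but our proof makes it very large. Also, to obtain a solution with the ratio of the coreset, we search the coreset exhaustively, in time independent of $n$ but exponential in $k$.

The main difficulty is already present for $z=0$. The farthest-point summary of \cite{AS15} can replace \emph{one} endpoint of a pair at the price of a factor $\sqrt2$. For $k\ge3$, both endpoints of a pair of the optimal solution may have been discarded, and paying twice leads back to $2$. We represent each discarded point by many nearly orthogonal stored points on a sphere, and coordinate the spheres through a few test directions, which we call hubs. Working at a fixed constant precision, this separates all pairs of the optimal solution, except some that are almost antipodal on a sphere of one critical radius. We prove that these exceptional pairs form a matching. They can thus be repaired one by one, and only the repair depends on $\eps$.

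Several ingredients come from earlier work. Shrinking a ball by moving its center towards a cap is familiar from clustering coresets \cite{BHI02} and data-dependent hashing \cite{AR15}. The repair uses a simplified blurred ball cover \cite{AS15}, kept in many disjoint copies as in the peeling technique of \cite{AHY08}. The unknown scale is handled as in \cite{MK08}, and the $\sqrt2$ lower bound is a padded version of the one in \cite{AS15}.

\medskip\noindent
\textbf{Organization of the paper.} Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:coreset} builds the coreset for a known scale. Section~\ref{sec:stream} derives the streaming algorithms, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

The input is a set $X\subseteq\R^d$ of $n$ distinct points, read once in arbitrary order. Our algorithms use exact arithmetic, and their memory is measured by the number of vectors and scalars they keep. Throughout, $\eps\in(0,1/10]$.

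\subsection{Problem definition}

Let $\dv(S)$ be the smallest distance between two points of $S$, and let $\dv_k(Y)$ be the maximum of $\dv(S)$ over the $k$-subsets $S$ of $Y$. Let $\nu(x)$ be the distance from $x\in X$ to $X\setminus\{x\}$. The \emph{outliers} $X_{out}$ are the $z$ points with the largest $\nu$, and the other points form the set $X_{in}$ of \emph{inliers}. Given $2\le k\le n-z$, the goal is to find $k$ inliers whose diversity is close to $\ell_k^*=\dv_k(X_{in})$. A \emph{$c$-approximation} is a set of $k$ inliers of diversity at least $\ell_k^*/c$, and a \emph{$c$-coreset} is a subset of $X$ containing a $c$-approximation.

When $z\ge1$, we make the \emph{separation assumption} of \cite{PPZ26}: for given $\alpha>1$ and $0<\beta<\alpha$,
\[
\nu(x)\ge\alpha\ell_k^*\quad\forall x\in X_{out},
\qquad
\nu(x)\le\beta\ell_k^*\quad\forall x\in X_{in}.
\]
When $z=0$ we assume nothing. We write $K=k+z$.

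\begin{fact}\label{fact:K}
$\dv_K(X)=\ell_k^*$.
\end{fact}
\begin{proof}
Any $K$ points include $k$ inliers. Conversely, adding $X_{out}$ to an optimal solution does not lower its diversity, because $\alpha>1$. \qed
\end{proof}

\subsection{Euclidean geometry}

If $p$ is the projection of $q$ on a closed convex set $C$, then for every $y\in C$,
\begin{equation}\label{eq:proj}
\ip{y-p}{q-p}\le0,
\qquad\text{hence}\qquad
\|y-p\|^2\le\|y-q\|^2-\|p-q\|^2.
\end{equation}
The next fact is a standard consequence of \cite[Lemma 2.2]{BHI02}.

\begin{fact}\label{fact:meb}
If the minimum enclosing ball of a finite nonempty set $L$ has center $c$ and radius $R$, then for every $y\in\R^d$ some $x\in L$ has $\|x-y\|^2\ge R^2+\|y-c\|^2$.
\end{fact}

We also use the argument behind the Johnson bound.

\begin{fact}\label{fact:orth}
Let $h_1,h_2,\dots$ have norm at most $1$, with $|\ip{h_i}{h_j}|\le\sigma$ for $i\ne j$. For any vector $w$, fewer than $1/\sigma$ indices $i$ have $|\ip{h_i}{w}|>\sqrt{2\sigma}\,\|w\|$.
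\end{fact}
\begin{proof}
If there are $t\ge1$ such indices, then a suitably signed sum $S$ of the corresponding vectors satisfies $2\sigma t^2<\|S\|^2\le t+\sigma t^2$. \qed
\end{proof}

\subsection{Scaling}\label{sec:scaling}

An \emph{$N$-threshold routine} with scale $r$ is a one-pass procedure which stores some of the points fed to it, and may halt. It must satisfy two conditions: every fed point is within distance $2r$ of a stored point, and on halting it exhibits $N$ stored points of diversity at least $r$.

Following \cite{MK08}, such a routine can be \emph{run with scaling}. Let $r_0$ be the diversity of the first $N$ points, $r_i=r_0(1+\eps)^i$, and $J=\lceil\log_{1+\eps}(1/\eps)\rceil$. The stream is fed to $J$ instances, with initial scales $r_0,\dots,r_{J-1}$. When an instance halts at scale $r_i$, its stored points are put back in its input queue, and it starts a new run at scale $r_{i+J}\ge r_i/\eps$. All queues are emptied before the next point is read. This process is finite, since no run halts at a scale above the diameter of $X$, and it does not increase the number of points held by an instance. We also keep a \emph{witness}, which is the most diverse set among the first $N$ points and the sets exhibited so far.

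\begin{fact}\label{fact:scaling}
Between arrivals, if an instance has scale $r$, then every point read so far is within distance $3\eps r$ of a point fed to its current run.
\end{fact}
\begin{proof}
Count queued points as fed, and use induction on the restarts. When the scale changes from $r$ to $r'\ge r/\eps$, the distance becomes at most $3\eps r+2r\le3r\le3\eps r'$. \qed
\end{proof}

\section{Coreset construction for a known scale}\label{sec:coreset}

This section presents a $K$-threshold routine, called \textsc{Spread}, which disregards the distinction between inliers and outliers. We normalize its scale to $r=1$. We will show that if it is fed $K$ points of diversity $\sqrt2+\eps$, then it stores $K$ points of diversity at least $1$. Its parameters are
\[
\delta=10^{-4},\qquad \tau=\eta^{10},\qquad m=\lceil2K/\tau\rceil,
\]
where $\eta>0$ is a sufficiently small absolute constant. In error terms such as $O(\eta)$ and $O(\tau)$, which may have either sign or be vectors, the hidden constants are numerical and do not depend on $\eta$. In the size bounds, $\eta$ is treated as a constant.

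We begin with the lemma that supplies the hubs.

\begin{lemma}\label{lem:hubs}
Let $a_1,\dots,a_t$ have norm at most $2$, and let $\|q\|\le4$. Let $p_i$ be the projection of $q$ on $C_i=\conv\{0,2a_1,\dots,2a_i\}$, and let $\kappa_i=\ip{p_i}{q-p_i}$. Then:
\begin{enumerate}
\item $\kappa_i\ge0$ and $\|a_i-p_i\|^2+\|q-p_i\|^2+\kappa_i\le\|a_i-q\|^2$;
\item one can select at most $1+16/\tau^2$ of the $p_i$, called the \emph{hubs of $q$}, so that every $p_i$ is within distance $\tau$ of a hub.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking $y=0$ in (\ref{eq:proj}) gives $\kappa_i\ge0$. Taking $y=2a_i$ gives $2\ip{a_i-p_i}{q-p_i}\le-\kappa_i$, and the first claim follows by expanding $\|(a_i-p_i)-(q-p_i)\|^2$.

For the second claim, select $p_1$, and then select each $p_j$ which is farther than $\tau$ from the last selected vector $p_i$. Since $p_i\in C_j$, (\ref{eq:proj}) gives $\|q-p_j\|^2<\|q-p_i\|^2-\tau^2$. The bound follows from $\|q-p_1\|^2\le16$. \qed
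\end{proof}

\subsection{The routine}

The routine moves each point down a forest of \emph{cells}. A cell $v$ has a center $c_v$, a squared radius $s_v\le1$, a step $\sigma\in\{\tau,\delta\}$, and a set $U_v$ of unit vectors. Every point $x$ entering $v$ satisfies $\|x-c_v\|^2\le s_v$. To \emph{add the direction} $w$ to $v$ means to insert both $\pm w/\|w\|$ in $U_v$ (nothing is done if $w=0$). To \emph{store $x$ at $v$} means to keep $x$ in memory and to add the direction $x-c_v$.

The point $x$ \emph{escapes} from $v$ via $u\in U_v$ if $\ip{x-c_v}{u}\ge\sigma$, and via $u=0$ if $\|x-c_v\|^2\le s_v-\sigma^2$. In both cases $\|x-c_v-\sigma u\|^2\le s_v-\sigma^2$. So $x$ may enter the \emph{child} of $v$ with center $c_v+\sigma u$ and squared radius $s_v-\sigma^2$. If several $u$ qualify, any one is used. A cell is created when a point first enters it, so squared radii are nonnegative and no path has more than $1/\tau^2$ escapes. If $x$ does not escape from $v$, then
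\begin{equation}\label{eq:stay}
s_v-\sigma^2<\|x-c_v\|^2\le s_v
\qquad\text{and}\qquad
|\ip{x-c_v}{w}|\le\sigma\|w\|
\end{equation}
for every direction $w$ added to $v$ so far. Each point $x$ goes through three phases.

\medskip\noindent
\textbf{Phase 1: Covering.} If $x$ is farther than $1$ from all \emph{net points}, it is stored as a new net point. Each net point is the center of a cell of squared radius $1$, and $x$ enters one of these cells containing it. Cells with $s_v>1/2+2\tau$ are \emph{covering cells} and have step $\tau$. If $x$ does not escape from a covering cell, it is stored there, after which it escapes via its own direction. So $x$ descends until it reaches a cell with $1/2<s_v\le1/2+2\tau$, called \emph{critical}.

The routine halts as soon as there are $K$ net points, or $K$ points stored at one covering cell. By (\ref{eq:stay}), two points stored at one covering cell have squared distance more than $2(1/2+2\tau-\tau^2)-2\tau>1$. Hence \textsc{Spread} is a $K$-threshold routine.

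\medskip\noindent
\textbf{Phase 2: Anchoring.} A critical cell $v$ has step $\delta$. At its creation it receives the direction $c_v-c_{v'}$ for every existing critical cell $v'$, and $m$ empty sets called \emph{layers}. A layer \emph{covers} $x$ if it is nonempty and $x$ is within distance $\eps$ of its minimum enclosing ball. The cell $v$ \emph{sees} $x$ if
\[
\big|\,\|x-c_v\|^2-1/2\,\big|\le2\delta
\qquad\text{and}\qquad
|\ip{x-c_v}{u}|\le2\delta\quad\forall u\in U_v.
\]
The point $x$ is offered to \emph{every} existing critical cell $v$. If $v$ sees $x$ and has a layer which does not cover $x$, then $x$ joins one such layer and is stored at $v$. Points stored in this way are \emph{anchors}.

\medskip\noindent
\textbf{Phase 3: Refining.} Let $v$ be the critical cell reached by $x$ in Phase 1. If $x$ now escapes from $v$, it enters the corresponding child, called a \emph{small root}. Otherwise it enters the \emph{large root} of $v$, a separate cell with the same center and radius as $v$. Roots and their descendants are \emph{refining cells} and have step $\tau$. A \emph{group} consists of all refining cells with a given root and a given depth below it, listed in order of creation. When a refining cell $B$ is created, it joins its group and receives the following directions.
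\begin{description}
\item[(D1)] The vectors $c_A-c_R$ for all cells $A$ in its group, where $R$ is its root.
\item[(D2)] For every existing group $A_1,\dots,A_t$ whose root $R$ has $\|c_B-c_R\|\le4$: the vector $q=c_B-c_R$, and the hubs of $q$ for the sequence $a_i=c_{A_i}-c_R$.
\end{description}
Here $\|a_i\|\le2$, since some point has entered both $R$ and $A_i$.

A refining cell $B$ \emph{wants} $x$ if fewer than $m$ points are stored at $B$, or if there is an anchor $y$ (of any critical cell) with $\|x-y\|\ge1$ such that fewer than $m$ points stored at $B$ are at distance at least $1$ from $y$. Starting from its root, $x$ descends as in Algorithm~\ref{alg:refine}.

\medskip
\DontPrintSemicolon
\begin{algorithm}[H]
\caption{\textsc{Refine}$(x,B)$}\label{alg:refine}
\lIf{$x$ does not escape from $B$ and $B$ wants $x$}{store $x$ at $B$}
\uIf{$x$ escapes from $B$ (with the updated $U_B$) to a child $B'$}{\textsc{Refine}$(x,B')$}
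\lElse{stop, and call $B$ the \emph{final cell} $B(x)$ of $x$}
\end{algorithm}
\medskip

Let $h_x=x-c_{B(x)}$. Note that $x$ satisfies (\ref{eq:stay}) at $B(x)$. If $x$ is stored at $B(x)$, then $\|h_x\|<\tau$, for otherwise it would escape via its own direction. If it is not stored there, then $B(x)$ did not want it.

\subsection{Analysis}

\begin{lemma}\label{lem:size}
\textsc{Spread} keeps $(K/\eps)^{O(1)}$ points, cells and directions.
\end{lemma}
\begin{proof}
The covering and critical cells form at most $K$ trees of constant depth, in which a cell has at most $2K+1$ children. So there are $K^{O(1)}$ of them.

Suppose that a point joins a nonempty layer, so that the radius of its enclosing ball changes from $R$ to $R'$ and the center moves by $t$. Then $R'\ge R+\eps-t$, and $R'^2\ge R^2+t^2$ by Fact~\ref{fact:meb}. Whether $t\le\eps/2$ or not, $R'^2\ge R^2+\eps^2/4$. A layer lies in a unit ball, so it has at most $1+4/\eps^2$ points. Hence there are $(K/\eps)^{O(1)}$ anchors, directions of critical cells, roots and groups. None of these bounds depends on the number of refining cells.

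A refining cell stores at most $m$ points, plus $m$ for each anchor. Rule (D2) gives it $O(1)$ directions per group. Fix a root, and let $n_j$ be the number of cells at depth $j$ below it. Rule (D1) gives each of them at most $n_j$ directions. Thus $n_0=1$ and $n_{j+1}\le n_j(2n_j+Q)$ for some $Q=(K/\eps)^{O(1)}$. The lemma follows because $j\le1/\tau^2$. \qed
\end{proof}

For the rest of the section, suppose that the routine has not halted, and that the fed points include a set $P$ of $K$ points with $\dv(P)\ge\sqrt2+\eps$. Call a pair $\{o,o'\}\subseteq P$ \emph{tight} if
\[
\Gamma(o,o'):=\|h_o\|^2+\|h_{o'}\|^2+\|c_{B(o)}-c_{B(o')}\|^2\le1+\eta^4.
\]
The quantity $\Gamma$ is roughly the squared distance between two typical points stored at $B(o)$ and $B(o')$. Tight pairs are therefore the ones that need repair. The next three lemmas describe them.

\begin{lemma}\label{lem:tight}
Let $\{o,o'\}$ be tight, with midpoint $\mu$. Then $\|o-o'\|^2=2+O(\eta)$, and there is a critical cell $v$ such that:
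\begin{enumerate}
\item $\|\mu-c_v\|=O(\eta)$;
\item at least one of $o,o'$ entered the large root of $v$;
\item $v$ existed during Phase 2 of both $o$ and $o'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=B(o)$ and $B=B(o')$, and assume that $A$ was created no later than $B$ (possibly $A=B$). Let $R$ be the root of $A$, and let $v$ be the critical cell above $R$. Then $v$ was created before $A$ and $B$. As critical cells are only created in Phase 1, the third claim holds.

Place the origin at $c_R$. Let $a=c_A$, $q=c_B$, $h=h_o$ and $h'=h_{o'}$. Tightness gives $\|q\|\le\|a\|+\|a-q\|\le4$, so (D2) was applied to $B$ and the group of $A$. Let $A$ be the $i$-th cell of that group, and take $p=p_i$ and $\kappa=\kappa_i$ from Lemma~\ref{lem:hubs}. By (D1), $A$ has the directions $a_1,\dots,a_i$, where $a_i=a$. Since $p\in C_i$, (\ref{eq:stay}) gives
\[
|\ip{h}{a}|\le2\tau,\qquad|\ip{h}{p}|\le4\tau.
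\]
By (D2), the directions of $B$ include $q$ and a vector of norm at most $4$ within distance $\tau$ of $p$. So
\[
|\ip{h'}{q}|\le4\tau,\qquad|\ip{h'}{p}|\le5\tau.
\]
Now $o-p=h+(a-p)$ and $o'-p=h'+(q-p)$. By the parallelogram law and Lemma~\ref{lem:hubs},
\begin{align*}
\tfrac12\|o-o'\|^2+2\|\mu-p\|^2+\kappa
&=\|o-p\|^2+\|o'-p\|^2+\kappa\\
&=\|h\|^2+\|h'\|^2+\|a-p\|^2+\|q-p\|^2+\kappa+O(\tau)\\
&\le\Gamma(o,o')+O(\tau)\le1+O(\eta^4).
\end{align*}
The first term on the left is at least $1$, and the other two are nonnegative. Hence
\[
\|o-o'\|^2=2+O(\eta^4),\qquad\|\mu-p\|=O(\eta^2),\qquad\kappa=O(\eta^4).
\]
In particular, $\|o-p\|^2=1/2+O(\eta^2)$. Moreover, $o-p=2(\mu-p)-h'-(q-p)$, so
\[
\ip{o-p}{p}=2\ip{\mu-p}{p}-\ip{h'}{p}-\kappa=O(\eta^2).
\]
Since $o$ entered $R$, we obtain
\[
s_R\ge\|o\|^2=\|o-p\|^2+2\ip{o-p}{p}+\|p\|^2=\tfrac12+\|p\|^2+O(\eta^2).
\]
A small root has $s_R\le1/2+2\tau-\delta^2$, which is impossible for small $\eta$. So $R$ is the large root of $v$, and $c_v$ is the origin. Finally, $s_R\le1/2+2\tau$ gives $\|p\|=O(\eta)$, and hence $\|\mu\|=O(\eta)$. \qed
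\end{proof}

For each tight pair we fix such a cell $v$ and call it the \emph{cell of the pair}. Both endpoints have squared distance $1/2+O(\eta)$ from $c_v$, and
\begin{equation}\label{eq:anti}
o'-c_v=-(o-c_v)+O(\eta).
\end{equation}

\begin{lemma}\label{lem:matching}
Distinct tight pairs are disjoint.
\end{lemma}
\begin{proof}
Suppose that $\{o,o_1\}$ and $\{o,o_2\}$ are distinct tight pairs, with cells $v_1,v_2$ of centers $c_1,c_2$. Their midpoints are at distance $\|o_1-o_2\|/2\ge1/\sqrt2$, so $t=\|c_1-c_2\|\ge0.7$. Assume that $v_2$ was created after $v_1$. Then $U_{v_2}$ has always contained $\pm u$, where $u=(c_1-c_2)/t$. We have
\[
\ip{o-c_2}{u}=\frac{t^2+\|o-c_2\|^2-\|o-c_1\|^2}{2t}\ge0.35-O(\eta).
\]
By (\ref{eq:anti}), also $\ip{o_2-c_2}{-u}\ge0.35-O(\eta)$. Both values exceed $\delta$, so neither $o$ nor $o_2$ can have entered the large root of $v_2$. This contradicts Lemma~\ref{lem:tight}. \qed
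\end{proof}

\begin{lemma}\label{lem:anchors}
Let $\{o,o'\}$ be a tight pair with cell $v$, where $o$ was fed before $o'$. When $o'$ is fed, $v$ already has $m$ anchors at distance at least $1$ from $o'$.
\end{lemma}
\begin{proof}
Let $x\in\{o,o'\}$ be a point which entered the large root of $v$. It satisfied (\ref{eq:stay}) at $v$, with $\sigma=\delta$, at a time later than Phase 2 of $o$. Either trivially or by (\ref{eq:anti}), we have $o-c_v=\pm(x-c_v)+O(\eta)$. Since $U_v$ only grows, it follows that $v$ saw $o$. It also follows that $o$ was not stored at $v$, because the direction $o-c_v$ would have made $x$ escape. Therefore all $m$ layers of $v$ covered $o$.

Consider one layer at that time, with enclosing ball of center $c$ and radius $R$. Then $\|o'-c\|\ge\|o'-o\|-R-\eps\ge\sqrt2-R$. By Fact~\ref{fact:meb}, the layer contains an anchor $y$ with
\[
\|y-o'\|^2\ge R^2+\|o'-c\|^2\ge\tfrac12\big(R+\|o'-c\|\big)^2\ge1.
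\]
The layers are disjoint, so these $m$ anchors are distinct. \qed
\end{proof}

\begin{theorem}\label{thm:spread}
If the points fed to \textsc{Spread} with scale $r$ include $K$ points of diversity at least $(\sqrt2+\eps)r$, then its stored points include $K$ points of diversity at least $r$.
\end{theorem}
\begin{proof}
Let $r=1$. We may assume that the routine has not halted, and take $P$ as above. Call $o\in P$ \emph{anchored} if it is the earlier point of a tight pair. By Lemma~\ref{lem:matching}, this pair is unique and its later point is not anchored. Let $b_o$ be the center of the cell of that pair if $o$ is anchored, and let $b_o=c_{B(o)}$ otherwise. Let $\xi_o=2\sqrt\delta$ in the first case, and $\xi_o=\sqrt{2\tau}$ in the second.

We choose stored points $y_o=b_o+f_o$ one at a time, treating the anchored points first. We require that
\begin{equation}\label{eq:generic}
|\ip{f_o}{w}|\le\xi_o\|w\|
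\end{equation}
for all $w=b_o-b_{o'}$ with $o'\in P$, and for all previously chosen $w=f_{o'}$. These are fewer than $2K$ vectors. There are three cases.
\begin{itemize}
\item If $o$ is anchored, the candidates are the $m$ anchors of Lemma~\ref{lem:anchors}. Their offsets from $b_o$ have pairwise inner products at most $2\delta$ in absolute value.
\item If $o$ is neither anchored nor stored at $B(o)$, the candidates are $m$ points stored at $B(o)$. If $o$ is the later point of a tight pair $\{e,o\}$, we take them all at distance at least $1$ from $y_e$. Such points exist because $B(o)$ did not want $o$, while $y_e$ was already an anchor and $\|y_e-o\|\ge1$. By (\ref{eq:stay}), their offsets have pairwise inner products at most $\tau$ in absolute value.
\item If $o$ is not anchored and is stored at $B(o)$, we take $y_o=o$. Then $\|f_o\|<\tau\le\xi_o$, so (\ref{eq:generic}) holds.
\end{itemize}
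In the first two cases, Fact~\ref{fact:orth} shows that fewer than $2K/\tau\le m$ candidates violate (\ref{eq:generic}), so a choice exists. In all cases $\|f_o\|\le1$, and
\begin{equation}\label{eq:norms}
\begin{array}{ll}
\|f_o\|^2\ge1/2-2\delta\ge\|o-b_o\|^2-3\delta\quad&\text{if $o$ is anchored},\\[2pt]
\|f_o\|^2\ge\|o-b_o\|^2-\tau^2&\text{otherwise}.
\end{array}
\end{equation}

It remains to show that $\|y_o-y_{o'}\|\ge1$ for $o\ne o'$. For tight pairs this holds by construction, so assume that $\{o,o'\}$ is not tight. Let $\xi=\max\{\xi_o,\xi_{o'}\}$ and $G=\|f_o\|^2+\|f_{o'}\|^2+\|b_o-b_{o'}\|^2$. If $G\ge1$, then (\ref{eq:generic}) gives
\begin{equation}\label{eq:G}
\|y_o-y_{o'}\|^2\ge G-4\xi\|b_o-b_{o'}\|-2\xi\ge(1-6\xi)G.
\end{equation}
If neither point is anchored, then $G\ge\Gamma(o,o')-2\tau^2>1+\eta^4-2\tau^2$ and $\xi=\sqrt2\,\eta^5$. So the right side of (\ref{eq:G}) exceeds $1$ for small $\eta$.

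Otherwise, say that $o$ is anchored, with tight pair $\{o,o''\}$ of midpoint $\mu$. Since $o'\ne o''$,
\[
\|o'-\mu\|^2=\tfrac12\|o'-o\|^2+\tfrac12\|o'-o''\|^2-\tfrac14\|o-o''\|^2\ge\tfrac32-O(\eta).
\]
As $\|\mu-b_o\|=O(\eta)$, we get
\[
\|o'-b_{o'}\|^2+\|b_{o'}-b_o\|^2\ge\tfrac12\|o'-b_o\|^2\ge\tfrac34-O(\eta).
\]
With (\ref{eq:norms}), this yields $G\ge5/4-5\delta-O(\eta)\ge1.2$. Since $\xi=0.02$, the right side of (\ref{eq:G}) is at least $0.88\cdot1.2>1$. \qed
\end{proof}

\section{Streaming algorithm}\label{sec:stream}

Running \textsc{Spread} with scaling settles the problem without outliers, where $K=k$.

\begin{theorem}\label{thm:plain}
On any stream $X\subseteq\R^d$ of at least $K$ points, \textsc{Spread} run with scaling uses memory $(K/\eps)^{O(1)}$. At the end, it holds $K$ points of $X$ of diversity at least $\dv_K(X)/(\sqrt2\,(1+8\eps))$.
\end{theorem}
\begin{proof}
The memory bound follows from Lemma~\ref{lem:size}. Let $\ell=\dv_K(X)$. If $(\sqrt2+7\eps)r_0>\ell$, the witness suffices. Otherwise, let $r=r_i$ be the largest scale with $(\sqrt2+7\eps)r\le\ell$. Since $(1+\eps)(\sqrt2+7\eps)\le\sqrt2(1+8\eps)$, it is enough to find $K$ held points of diversity at least $r$.

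Let $r'$ be the final scale of the instance which started at $r_{i\bmod J}$. If $r'>r$, this instance has halted at scale $r$, and the witness suffices. If $r'\le r$, then by Fact~\ref{fact:scaling} its current run was fed $K$ points of diversity at least $\ell-6\eps r\ge(\sqrt2+\eps)r$. This run has fewer than $K$ net points, so two of those points are within distance $2r'$ of each other. This rules out $r'\le\eps r$. Hence $r'=r$, and Theorem~\ref{thm:spread} applies. \qed
\end{proof}

To exclude the outliers, we must estimate $\nu(x)$ for each point $x$ in memory. Neighbors which arrive after $x$ are easy to track, but an earlier neighbor may have been discarded. The resulting error is governed by the function
\[
F(b,r)=\sqrt{b^2+\sqrt2\,br+r^2}=\sqrt{(b+r/\sqrt2)^2+r^2/2}\qquad(b,r\ge0).
\]
It is homogeneous and strictly increasing in both arguments, and $F(\beta,\psi)=\alpha$.

We use a second routine, called \textsc{Neighbors}. With scale $r$, it discards a point $a$ if some random variable $Y$, supported on the stored points, satisfies
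\begin{equation}\label{eq:discard}
\E\|a-Y\|^2\le(1+\eps)^2r^2
\qquad\text{and}\qquad
\|a-\E Y\|^2\le(1+\eps)^2r^2/2.
\end{equation}
This is a convex feasibility problem. If there is no such $Y$, the routine stores $a$ and gives it the smallest color not used by a stored point within distance $r$. It halts when some color has $2K$ points. Thus it is a $2K$-threshold routine.

\begin{lemma}\label{lem:nbr}
\textsc{Neighbors} stores $O(K\eps^{-1}\log(1/\eps))$ points. For every fed point $a$ and every $x\in\R^d$, some stored point is within distance $F(\|x-a\|,(1+\eps)r)$ of $x$.
\end{lemma}
\begin{proof}
The second claim is clear if $a$ is stored. Otherwise it follows from (\ref{eq:discard}), the Cauchy--Schwarz inequality and the identity
\[
\E\|x-Y\|^2=\|x-a\|^2+2\ip{x-a}{a-\E Y}+\E\|a-Y\|^2.
\]

For the first claim, let $r=1$. We bound the number of colors. Let $a$ be stored, and let $y_1,\dots,y_t$, with $t\ge1$, be the previously stored points within distance $1$ of $a$, in the order they were fed. Let $c$ be the projection of $a$ on their convex hull. Every distribution on these points meets the first condition of (\ref{eq:discard}), so $\|a-c\|^2>1/2$. By (\ref{eq:proj}), $\|y_i-c\|^2<1/2$ for all $i$. Hence every $Y$ supported on these points has $\E\|Y-\E Y\|^2\le1/2$.

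Let $\mu_i$ be the average of $y_1,\dots,y_i$. If $\|y_{i+1}-\mu_i\|^2\le1/2+\eps$, then the uniform distribution on $y_1,\dots,y_i$ meets both conditions of (\ref{eq:discard}) for $y_{i+1}$. This is impossible, since $y_{i+1}$ was stored. The usual update formula for the variance now gives
\[
\frac t2\ge\sum_{i=1}^t\|y_i-\mu_t\|^2=\sum_{i=1}^{t-1}\frac{i}{i+1}\|y_{i+1}-\mu_i\|^2\ge\Big(\frac12+\eps\Big)(t-1-\ln t).
\]
So $\eps t\le1+\ln t$, and $t=O(\eps^{-1}\log(1/\eps))$. The color of $a$ is among the first $t+1$, and each color has at most $2K$ points. \qed
\end{proof}

Algorithm~\ref{alg:robust} is the complete procedure. We assume that $n>2K$, since shorter streams can be stored and solved exactly. We write $M$ for the set of all stream points currently in memory, including the two witnesses and the first $2K$ points, which are never deleted.

\medskip
\begin{algorithm}[H]
\caption{\textsc{RobustCoreset}$(X,k,z,\beta/\alpha,\eps)$}\label{alg:robust}
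\ForEach{point $x$ of the stream}{
  $u(x)\gets\min_{y\in M}\|x-y\|$ \tcp*{$\infty$ if $M$ is empty}
  \lForEach{$y\in M$}{$u(y)\gets\min\{u(y),\|x-y\|\}$}
  Feed $x$ to \textsc{Spread} and to \textsc{Neighbors}, both run with scaling\;
}
$W\gets$ the witness of \textsc{Neighbors}; \quad $\rho\gets(1+8\eps)\,\dv(W)$\;
$T_1\gets$ the $K$ points of $W$ with the smallest nearest-neighbor distances within $W$\;
$T_2\gets$ the points $x\in M$ such that at least $z$ points $y\in M\setminus\{x\}$ have $u(y)>F\big((\beta/\alpha)\,u(x),\rho\big)$\;
\Return{$T_1\cup T_2$}\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem:estimate}
At the end of the stream, every point of $X$ is within distance $\rho$ of $M$, and every $x\in M$ satisfies $\nu(x)\le u(x)\le F(\nu(x),\rho)$.
\end{lemma}
\begin{proof}
Consider a time between arrivals, after the first $2K$ points, and let $r$ be the smallest current scale of an instance of \textsc{Neighbors}. Either $r=r_0$, or some instance has halted at scale $r/(1+\eps)$. Since the witness only improves, in both cases $r\le(1+\eps)\dv(W)$, and so $(1+6\eps)r\le\rho$. Let $a$ be a point already read, let $x\in\R^d$, and let $b=\|x-a\|$. By Fact~\ref{fact:scaling} and Lemma~\ref{lem:nbr}, the distance from $x$ to the current set $M$ is at most
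\[
F(b+3\eps r,(1+\eps)r)\le F(b,(1+6\eps)r)\le F(b,\rho).
\]
Taking $x=a$ at the end of the stream proves the first claim.

For the second claim, $u(x)$ is the distance from $x$ to another point of $X$, so $u(x)\ge\nu(x)$. Let $a$ be a nearest neighbor of $x$. If $a$ arrives after $x$, or is among the first $2K$ points, then $u(x)=\nu(x)$. Otherwise, apply the above bound just before the arrival of $x$. \qed
\end{proof}

We can now prove the main upper bound. Note that the algorithm knows neither $\ell_k^*$ nor which of $T_1$ and $T_2$ contains a good solution.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $z\ge1$, and let $X\subseteq\R^d$ satisfy the separation assumption. Algorithm~\ref{alg:robust} is deterministic, makes one pass, and uses memory $((k+z)/\eps)^{O(1)}$. It returns a $(1+8\eps)c^*$-coreset which contains no outlier. Hence, running a $\lambda$-approximation algorithm for max-min diversification on it gives a $\lambda(1+8\eps)c^*$-approximation for the robust problem.
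\end{theorem}
\begin{proof}
The memory bound follows from Lemmas~\ref{lem:size} and~\ref{lem:nbr}, since $u$ is only kept for points of $M$. Write $\ell=\ell_k^*$.

We first show that no outlier is returned. By Fact~\ref{fact:K}, two of the $K$ points of $W\setminus T_1$ are within distance $\ell$ of each other. By the choice of $T_1$, every $x\in T_1$ then has $\nu(x)\le\ell<\alpha\ell$, and is an inlier. Next, suppose that $x\in T_2$ is an outlier. Then $u(x)\ge\alpha\ell$, so $z$ other points $y$ have $u(y)>F(\beta\ell,\rho)$. By Lemma~\ref{lem:estimate}, each of them has $\nu(y)>\beta\ell$. This gives $z+1$ outliers, a contradiction.

We turn to the diversity. If $\rho\ge\psi\ell$, then any $k$ points of $T_1$ have diversity at least $\dv(W)\ge\psi\ell/(1+8\eps)$, as required.

Suppose instead that $\rho<\psi\ell$, so that $\rho\le F(\beta\ell,\rho)<\alpha\ell$. Each outlier $y$ is within distance $\rho<\nu(y)$ of $M$, and therefore belongs to $M$. Each inlier $x\in M$ has $u(x)\le F(\beta\ell,\rho)<\alpha\ell$. So, for all $z$ outliers $y$,
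\[
F\big((\beta/\alpha)\,u(x),\rho\big)\le F(\beta\ell,\rho)<\alpha\ell\le u(y).
\]
Thus $T_2=M\cap X_{in}$. By Theorem~\ref{thm:plain} and Fact~\ref{fact:K}, $M$ contains $K$ points of diversity at least $\ell/(\sqrt2(1+8\eps))$. At least $k$ of them are inliers, and hence lie in $T_2$. \qed
\end{proof}

Exhaustive search gives $\lambda=1$ by examining $((k+z)/\eps)^{O(k)}$ subsets. The statements in Section~\ref{sec:intro} follow by rescaling $\eps$. We also observe that the large exponent comes only from \textsc{Spread}: all instances of \textsc{Neighbors} together store $O((k+z)\eps^{-2}\log^2(1/\eps))$ points.

\section{Lower bounds}\label{sec:lower}

We reduce from \textsc{Index}. In this problem Alice holds $b\in\{0,1\}^N$ and sends one message to Bob, who holds $i$ and must output $b_i$. Any randomized protocol with success probability $2/3$ needs $\Omega(N)$ bits \cite{KNR99}. In our reductions, Alice runs the streaming algorithm on her points and sends its memory to Bob, who completes the stream.

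\begin{theorem}\label{thm:lower}
Fix $c\ge1$, $\alpha>1$ and $0<\beta<\alpha$. Consider a randomized one-pass algorithm which, with probability at least $2/3$, returns a $c$-approximation on every Euclidean input satisfying the assumptions of Section~\ref{sec:prelim}.
\begin{enumerate}
\item If $c<\sqrt2$, then for any fixed $k\ge2$ and $z\ge0$ it needs $\Omega(n)$ bits, in dimension $O(\log n)$.
\item If $c<1/\psi$, then for any fixed $k\ge4$ and $z\ge1$ it needs $\Omega(n)$ bits, in dimension $O(\log n)$.
\item If $c<2$, then for $z=0$ and $k\ge4$ it needs $\Omega(k^2)$ bits, in dimension $O(\log k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta,\zeta>0$ be sufficiently small constants, depending on $c,\alpha,\beta$. Fix unit vectors $v_{j,0},v_{j,1}$, for $1\le j\le N$, whose pairwise inner products are at most $\theta$ in absolute value. Normalized random sign vectors in dimension $O(\theta^{-2}\log N)$ have this property with positive probability. A point $x$ is inserted \emph{with a twin} if $x+\zeta e_0$ is also inserted, where $e_0$ is the unit vector of an additional coordinate. In the first two parts, $n=2N+O(k+z)$.

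\medskip\noindent
\emph{Part 1.} Alice inserts $v_{j,b_j}$ for all $j$, and Bob inserts $-v_{i,0}$ and $-v_{i,1}$, all with twins. Call these points the core. Bob adds $k-2$ points with twins and $z$ points without twins, very far from each other and from the core. Up to twins, the core has exactly one antipodal pair, namely $\pm v_{i,b_i}$. All its other distances are at most $\sqrt{2+2\theta}+\zeta<2/c$.

The outliers are the $z$ points without twins. Any $k$ inliers include a point together with its twin, or two core points. So $2\le\ell_k^*\le2+\zeta$, and the separation assumption holds. A $c$-approximation must contain the antipodal pair, up to twins, and this reveals $b_i$.

\medskip\noindent
\emph{Part 2.} Choose $r$ with $\psi<r<1/c$ before choosing $\theta$ and $\zeta$, and let $t=r/\sqrt2$. Alice inserts $t\,v_{j,b_j}$ for all $j$, with twins. Her set has diameter at most $r\sqrt{1+\theta}+\zeta<1/c$. Bob inserts $x_0=(t+\beta)v_{i,0}$ and $x_1=(t+\beta)v_{i,1}$, without twins. Very far away, he inserts $k-2\ge2$ \emph{padding} points with twins, at unit spacing along a line orthogonal to $e_0$. Finally, he adds $z-1$ points very far from each other and from everything else.

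The point $x_{b_i}$ is at distance $\beta$ from $t\,v_{i,b_i}$. Apart from this point and its twin, and only in the case of $x_{b_i}$, every other input point has squared distance from $x_0$ and from $x_1$ at least
\[
(t+\beta)^2+t^2-2\theta(t+\beta)^2=F(\beta,r)^2-2\theta(t+\beta)^2>\alpha^2(1+\zeta)^2,
\]
where we use $F(\beta,r)>F(\beta,\psi)=\alpha$. Hence the outliers are $x_{1-b_i}$ and the last $z-1$ points. They have $\nu>\alpha(1+\zeta)$, while all inliers have $\nu\le\beta$.

The padding points, $x_{b_i}$ and one point $t\,v_{j,b_j}$ with $j\ne i$ form a solution of diversity $1$. Conversely, $k$ inliers of diversity at least $1/c$ include at most one of Alice's points, and at most one point from each padding pair. So they include one point from every padding pair, and they include $x_{b_i}$. It follows that $1\le\ell_k^*\le1+\zeta$, and the separation assumption holds. It also follows that a $c$-approximation contains $x_{b_i}$ but not $x_{1-b_i}$, and this reveals $b_i$.

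\medskip\noindent
\emph{Part 3.} Let $s=\lfloor k/2\rfloor$. Take $k-s+1$ mutually distant regular simplices, each with $s$ vertices and unit edges. Alice has one bit per vertex, so $N=\Omega(k^2)$, and she inserts the vertices whose bit is $1$. Suppose that Bob's index is the vertex $p$. He inserts $2p'-p$ for every other vertex $p'$ of the same simplex, and two fixed non-vertex points of each of the other $k-s$ simplices. The stream then has at least $k$ points.

If $p$ is present, then $p$, the $s-1$ points $2p'-p$ and one point from each other simplex have diversity $2$. If $p$ is absent, the stream is covered by $k-1$ sets of diameter $1$, namely the pairs $\{p',2p'-p\}$ and the other simplices. In this case the optimum is at most $1$. So the diversity of a $c$-approximation reveals the bit. Over all inputs, the construction uses $O(k^3)$ different points. By the Johnson--Lindenstrauss lemma \cite{JL84}, they can be embedded beforehand in dimension $O(\log k)$ with distortion less than $2/c$, which preserves the gap. \qed
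\end{proof}

Theorems~\ref{thm:plain}, \ref{thm:main} and~\ref{thm:lower} together show that, in high-dimensional Euclidean space, the infimum of the ratios attainable in one pass with sublinear memory is $\sqrt2$ for $z=0$ and $k\ge2$, and is $c^*$ for $z\ge1$ and $k\ge4$.

\begin{thebibliography}{99}

\bibitem{AMMM22} Addanki, R., McGregor, A., Meliou, A., Moumoulidou, Z.: Improved approximation and scalability for fair max-min diversification. In: Proc. ICDT, pp. 7:1--7:21 (2022)

\bibitem{AHY08} Agarwal, P.K., Har-Peled, S., Yu, H.: Robust shape fitting via peeling and grating coresets. Discrete Comput. Geom. \textbf{39}, 38--58 (2008)

\bibitem{AS15} Agarwal, P.K., Sharathkumar, R.: Streaming algorithms for extent problems in high dimensions. Algorithmica \textbf{72}(1), 83--98 (2015)

\bibitem{Amagata23} Amagata, D.: Diversity maximization in the presence of outliers. In: Proc. AAAI (2023)

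\bibitem{AR15} Andoni, A., Razenshteyn, I.: Optimal data-dependent hashing for approximate near neighbors. In: Proc. STOC (2015)

\bibitem{BHI02} B\u{a}doiu, M., Har-Peled, S., Indyk, P.: Approximate clustering via core-sets. In: Proc. STOC, pp. 250--257 (2002)

\bibitem{BELVZ19} Borassi, M., Epasto, A., Lattanzi, S., Vassilvitskii, S., Zadimoghaddam, M.: Better sliding window algorithms to maximize subadditive and diversity objectives. In: Proc. PODS (2019)

\bibitem{CPPU17} Ceccarello, M., Pietracaprina, A., Pucci, G., Upfal, E.: MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. Proc. VLDB Endow. \textbf{10}(5), 469--480 (2017)

\bibitem{Gonzalez85} Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. \textbf{38}, 293--306 (1985)

\bibitem{HMV25} Halld\'orsson, M.M., Matsakis, N., Vesel\'y, P.: Streaming diameter of high-dimensional points. In: Proc. ESA, pp. 58:1--58:10 (2025)

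\bibitem{IMMM14} Indyk, P., Mahabadi, S., Mahdian, M., Mirrokni, V.S.: Composable core-sets for diversity and coverage maximization. In: Proc. PODS, pp. 100--108 (2014)

\bibitem{JL84} Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. \textbf{26}, 189--206 (1984)

\bibitem{KNR99} Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Comput. Complex. \textbf{8}(1), 21--49 (1999)

\bibitem{MK08} McCutchen, R.M., Khuller, S.: Streaming algorithms for $k$-center clustering with outliers and with anonymity. In: Proc. APPROX-RANDOM, pp. 165--178 (2008)

\bibitem{PPZ26} Pietracaprina, A., Pucci, G., Zanon, S.: Streaming algorithms for robust max-min diversification. arXiv:2610.01456 (2026)

\bibitem{Ravi94} Ravi, S.S., Rosenkrantz, D.J., Tayi, G.K.: Heuristic and special case algorithms for dispersion problems. Oper. Res. \textbf{42}(2), 299--310 (1994)

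\bibitem{WFM22} Wang, Y., Fabbri, F., Mathioudakis, M.: Streaming algorithms for diversity maximization with fairness constraints. In: Proc. ICDE, pp. 41--53 (2022)

\end{thebibliography}

\end{document}
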